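# Optimization Can Learn the Best of Exponentially Many Johnson–Lindenstrauss Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsikouras, Caramanis and Tzamos showed that optimization over Gaussian solution samplers embeds $n$ unit vectors in $k$ dimensions with distortion $O(\sqrt{\log n/k})$. This is the worst-case guarantee of one random projection. An optimizer can look at the data, so how much more can it do?

We show that on every data set it matches the best of exponentially many random projections. Suppose that a Gaussian matrix with $k$ rows has distortion at most $\varepsilon$ with probability merely $e^{-o(k^2)}$. Then $O(\log d)$ semidefinite programs with random objectives find a matrix with $(1+o(1))k$ rows and distortion $(1+o(1))\varepsilon$. The exponent $2$ cannot be increased unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

We also give a deterministic second-order descent over samplers with distortion $O(\sqrt{\log(2+n/k^2)/k})$. It improves the guarantee of Tsikouras et al. to the optimal worst-case order and derandomizes Jain's sharp Johnson–Lindenstrauss theorem.

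## 1 Introduction

A linear embedding can be sampled or learned. Sampling is justified by the Johnson–Lindenstrauss (JL) lemma [JL84]: a Gaussian matrix with $k\ge\log n$ rows preserves the squared norms of $n$ unit vectors in $\mathbb R^d$ up to $O(\sqrt{\log n/k})$. Learning is harder to analyze, because distortion is not a convex function of the matrix.

Tsikouras, Caramanis and Tzamos [TCT24] overcame this difficulty by optimizing the mean and the variance of a Gaussian *solution sampler*. Their main theorem says that a deterministic second-order method reaches distortion $O(\sqrt{\log n/k})$ in polynomially many steps. The argument starts from a sampler that already succeeds with constant probability, so it certifies only what one random draw achieves. Jain [Jai26] has since obtained the optimal worst-case bound $O(\sqrt{\log(2+n/k^2)/k})$ by a randomized construction. Both bounds depend on the data only through the number of points.

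A benchmark that does adapt to the data is to draw a huge number of random projections and keep the best one. It cannot be run efficiently, which leads to our question:

> *How unlikely can a good random projection be, if optimization is to find an equally good embedding in polynomial time?*

**Contributions and Road Map.** The answer is that the probability can be as small as about $e^{-k^2}$. We let the sampler have a full covariance matrix, and we aim to make its *rank* small. A covariance of rank $s$ can then be replaced, without error, by $s$ extra deterministic rows.

**Step 1:** We first identify the limit.

**Theorem (Informal version of Theorem 1).** *For any $\gamma>0$, it is NP-hard to match a Gaussian projection that succeeds with probability $\exp(-k^{2+\gamma})$, even with $2k-1$ rows and twice the distortion.*

**Step 2:** The objective of [TCT24] is a union bound that must start below $1$. We give an objective for which the union bound may start at order $k^2$.

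**Theorem (Informal version of Theorems 2 and 3).** *Every second-order stationary point of this objective below the initial value has a covariance of small rank. Deterministic descent reaches distortion $O(\sqrt{\log(2+n/k^2)/k})$ with $k$ rows in $\mathrm{poly}(n,k,d)$ steps.*

**Step 3:** Our main result replaces the union bound by the true probability of success.

**Theorem (Informal version of Theorem 4).** *Suppose that a Gaussian projection with $k$ rows has distortion at most $\varepsilon$ on the data with probability at least $e^{-m}$, where $1\le m\le k^2$. Then randomized polynomial-time optimization finds a matrix with $k+O(\sqrt m)$ rows and distortion at most $\big(1+(m/k^2)^{1/4}\big)\varepsilon$.*

**Step 4:** An example shows that this guarantee can be smaller than the bounds based on cardinality or Gaussian width by any power of $k$.

## 2 Related Work and Alternative Approaches

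Larsen and Nelson [LN17] conjectured that the optimal dimension for preserving the distances among $N$ points is $\Theta(\min\{d,N,\varepsilon^{-2}\log(2+\varepsilon^2N)\})$. The lower bound is due to them and to Alon and Klartag [AK17], and the upper bound to Jain [Jai26].

Jain's paper is the closest to ours in technique. It treats embedding as semidefinite rank reduction [Bar95, Pat98, SYZ08]. It repeatedly replaces a matrix $Q$ by $Q^{1/2}(I\pm H)Q^{1/2}$, where $H$ is a contraction with many eigenvalues $\pm1$, found by a random walk. It also reports an alternative proof, communicated by Zamir, that uses Gaussian correlation and the framework of [Rot17]. We borrow this update in Step 3. What is new there is that we control its error by the success probability of a random projection on the given data, and apply it only to a covariance of small trace.

The classical data-dependent guarantee is Gordon's theorem [Gor88], which replaces $\sqrt{\log n}$ by the Gaussian width. It describes a typical draw. Our benchmark is an exceptionally good draw.

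**Derandomizing Johnson–Lindenstrauss.** Conditional expectations and pessimistic estimators [Rag88] give deterministic versions of the JL lemma [EIO02, DGO18] and of Gordon's theorem [BDOS20]. The optimization approach of [TCT24] was placed in a general framework in [TPMT25], with the same JL bound. These results match the guarantee of a single random draw.

**Discrepancy minimization.** Step 2 freezes nearly violated constraints, as Lovett and Meka do [LM15], and is guided by an exponential potential, as in [LRR17]. Step 3 uses Rothvoss's idea of projecting a Gaussian point onto a set of exponentially small measure [Rot17], and a matrix version of Eldan and Singh's random linear objective [ES14]. Those two results concern convex sets, whereas the set of good embeddings is not convex. Minimizing the trace as a surrogate for rank is standard [FHB01].

## 3 Preliminaries and Notation

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$. For a symmetric $d\times d$ matrix $H$ and a matrix $A$ with $d$ columns, let
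$$\|H\|_X=\max_j|x_j^\top Hx_j|,\qquad h(A)=\|A^\top A-I\|_X=\max_j\big|\|Ax_j\|_2^2-1\big|.$$
We call $h(A)$ the *distortion* of $A$. Throughout, $0<\varepsilon\le1$, and $G$ is a $k\times d$ matrix with independent $N(0,1/k)$ entries.

**Definition 1 (Sampler).** A *sampler* is a pair $(M,\Sigma)$ with $M\in\mathbb R^{k\times d}$ and $\Sigma\succeq0$. It represents the random matrix $M+G\Sigma^{1/2}$, whose expected Gram matrix is $M^\top M+\Sigma$. We put
$$h(M,\Sigma)=\|M^\top M+\Sigma-I\|_X.$$
Write $\Sigma=S^\top S$, where $S$ has $\operatorname{rank}\Sigma$ rows, and let $\operatorname{stack}(M,\Sigma)$ be $M$ with these rows appended. Its distortion is exactly $h(M,\Sigma)$.

We use the following known facts about Gaussian vectors.

* **(F1)** [Mau91] If $\xi$ is standard Gaussian and $\mathcal A$ is closed, then $\Pr[\xi\in\mathcal A]\,\Pr[\operatorname{dist}(\xi,\mathcal A)\ge t]\le e^{-t^2/4}$ for $t\ge0$.
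* **(F2)** [And55] Let $K$ be closed, convex and symmetric, and let $\xi,\xi'$ be centered Gaussian vectors with $\operatorname{Cov}\xi'\preceq\operatorname{Cov}\xi$. Then $\Pr[\xi\in K+y]\le\Pr[\xi\in K]\le\Pr[\xi'\in K]$ for every $y$.
* **(F3)** [Roy14] For two such sets, $\Pr[\xi\in K\cap K']\ge\Pr[\xi\in K]\Pr[\xi\in K']$.
* **(F4)** [DS01] A standard Gaussian $N\times r$ matrix $U$ with $N\ge r$ satisfies $\mathbb E\|U\|_{\rm op}\le\sqrt N+\sqrt r$ and $\Pr[\sigma_{\min}(U)\le\sqrt N-\sqrt r-t]\le e^{-t^2/2}$.

We also use the standard tail bound $\Pr[|\chi^2_\nu-\nu|\ge\nu/2]\le2e^{-\nu/32}$.

**Notation.** The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The space $\mathrm{Sym}_r$ of symmetric $r\times r$ matrices carries the Frobenius inner product, which also defines its standard Gaussian measure. Implied constants are universal. Our algorithms use real arithmetic, with elementary functions and eigendecompositions as primitives. Semidefinite programs are solved only approximately.

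## 4 The Main Results

We follow the order of the road map. Proofs that are only sketched here are given in full in the appendices.

**Step 1:** The following theorem limits what an efficient method can achieve.

**Theorem 1.** *Fix $\gamma>0$ and assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Consider rational inputs $x_1,\dots,x_n,k,\varepsilon$ with $\Pr[h(G)\le\varepsilon]\ge\exp(-k^{2+\gamma})$. No randomized polynomial-time algorithm returns, on every such input and with probability at least $2/3$, a matrix with fewer than $2k$ rows and distortion at most $2\varepsilon$.*

**Proof Sketch:** We encode hypergraph two-coloring as an exact embedding into one dimension and take $k$ mutually orthogonal copies. If a coloring exists, $G$ lands near an exact embedding with probability $e^{-O(kd\log d)}$. Otherwise each copy needs two dimensions. See Appendix A.1. $\square$

**Step 2:** We now give the deterministic result.

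**Step 2A:** Fix integers $k,s\ge1$ and a real $m\ge1$ such that
$$k':=k-\frac ms\ \ge\ \frac{4+8\varepsilon}{\varepsilon^2}\,\ln\Big(4+\frac{8n}m\Big).\tag{1}$$
The *bias* and the *variance* of a sampler at $x_j$ are
$$b_j=x_j^\top(M^\top M+\Sigma-I)x_j,\qquad v_j=x_j^\top\Sigma x_j.$$
Let $\lambda=k'\varepsilon/(2+4\varepsilon)$ and $\omega(v)=(1+\varepsilon)v-v^2/2$. In place of the probability of failure at $x_j$ we use
$$u_j=4e^{-\lambda\varepsilon}\cosh(\lambda b_j)\exp\Big(\frac{2\lambda^2}{k'}\,\omega(v_j)\Big).$$
As in [TCT24], we sum over the data and penalize the variance:
$$g(M,\Sigma)=\sum_{j=1}^n\theta(u_j)+\frac m{2d}\operatorname{tr}\Sigma,\qquad\theta(u)=u+16m\,(u-1)_+^4.\tag{2}$$
Call a sampler *admissible* if $0\preceq\Sigma\preceq I$ and $g(M,\Sigma)\le m$.

**Lemma 1.** *The sampler $(0,I)$ is admissible. At every admissible sampler, at most $m$ indices have $u_j>1$, all indices have $u_j\le3/2$, and $h(M,\Sigma)\le\varepsilon-1/(4\lambda)$.*

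*Proof.* At $(0,I)$ we have $b_j=0$ and $v_j=1$. By (1),
$$u_j=4e^{-\lambda\varepsilon/2}\le\frac1{1+2n/m}\le\min\Big\{1,\frac m{2n}\Big\},$$
so $g(0,I)\le m/2+m/2$.

At an admissible sampler all terms of (2) are nonnegative. This gives the count of indices, and also $16m(u_j-1)_+^4\le m$, that is, $u_j\le3/2$. Since $\omega\ge0$ on $[0,1]$, we have $2e^{\lambda(|b_j|-\varepsilon)}\le u_j\le3/2$. Finally, $\ln(4/3)>1/4$. $\square$

**Step 2B:** We descend along curves that transfer covariance into the mean. For $D\in\mathbb R^{k\times d}$, let
$$\varphi_D(t)=g\big(M+tD,\ \Sigma-t^2D^\top D\big).$$
If the rows of $D$ lie in the range of $\Sigma$, the curve consists of samplers for small $|t|$. We call $(M,\Sigma)$ *second-order stationary* if $\varphi_D'(0)=0$ and $\varphi_D''(0)\ge0$ for all such $D$. Every local minimum has this property.

The map $D\mapsto\varphi_D''(0)$ is a quadratic form, so line 3 below is an eigenvector computation. The constant $C_0$ comes from Lemma 3.

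**Algorithm 1: Hessian descent with full covariance.**

1. Set $(M,\Sigma)=(0,I)$ and $\eta=1/(C_0ndk^3)$.
2. Let $F$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $\eta^2$. If $\dim F<s$, go to line 5.
3. Find $D$ minimizing $\varphi_D''(0)$ among matrices with rows in $F$ and $\|D\|_F=1$.
4. Choose $t\in\{\eta,-\eta\}$ minimizing $\varphi_D(t)$. Replace $(M,\Sigma)$ by $(M+tD,\Sigma-\eta^2D^\top D)$ and go to line 2.
5. Set the eigenvalues of $\Sigma$ below $\eta^2$ to zero and return $\operatorname{stack}(M,\Sigma)$.

**Step 2C:** Any $s$ directions of remaining covariance supply negative curvature.

**Lemma 2.** *Let $(M,\Sigma)$ be admissible and let $F\subseteq\mathbb R^d$ be a subspace of dimension $q\ge s$. There is a $D$ with rows in $F$ and $\|D\|_F=1$ such that $\varphi_D''(0)\le-m/d$.*

**Proof Sketch:** Of the $kq$ degrees of freedom in $D$, we spend at most $m$ on fixing the biases of the points with $u_j>1$. We then choose coordinates in which the gain from reducing the variances is the same in every direction. A trace computation shows that in some remaining direction this gain pays for the change in the biases. See Appendix A.2. $\square$

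**Theorem 2.** *Assume (1). Every admissible second-order stationary point of $g$ has $\operatorname{rank}\Sigma<s$, and $\operatorname{stack}(M,\Sigma)$ has distortion at most $\varepsilon$.*

*Proof.* If $\operatorname{rank}\Sigma\ge s$, then Lemma 2 with $F=\operatorname{range}\Sigma$ contradicts stationarity. Lemma 1 bounds the distortion. $\square$

**Step 2D:** To bound the running time we need a smoothness estimate, proved in Appendix B.

**Lemma 3.** *There is a universal $C_0\ge4$ such that $|\varphi_D'''(t)|\le C_0mnk^3$ whenever $(M,\Sigma)$ is admissible, $\|D\|_F=1$ and $|t|\le1/k$.*

**Theorem 3.** *Assume (1). Algorithm 1 stops after $O(n^2d^3k^6)$ steps and returns a matrix with at most $k+s-1$ rows and distortion at most $\varepsilon$. In particular, for every target dimension $\bar k$, one can compute deterministically, in time $\mathrm{poly}(n,\bar k,d)$, a matrix $A\in\mathbb R^{\bar k\times d}$ with*
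$$h(A)\le7\sqrt{\frac{\ln(4+64n/\bar k^2)}{\bar k}}.$$

*Proof.* In line 4, $D^\top D$ is dominated by the orthogonal projection onto $F$, so $0\preceq\Sigma\preceq I$ is preserved. By Taylor's theorem and Lemmas 2 and 3,
$$\frac{\varphi_D(\eta)+\varphi_D(-\eta)}2\le\varphi_D(0)-\frac{m\eta^2}{2d}+\frac{C_0mnk^3\eta^3}6=\varphi_D(0)-\frac{m\eta^2}{3d}.$$
Hence all iterates are admissible. Each step lowers $\operatorname{tr}\Sigma$ by $\eta^2$, so there are at most $d/\eta^2$ steps. Line 5 leaves a covariance of rank less than $s$, and it changes $h(M,\Sigma)$ by at most $\eta^2\le1/(4k)\le1/(4\lambda)$. Lemma 1 gives the first claim.

For the second, let $\varepsilon^2=48\ln(4+64n/\bar k^2)/\bar k$. If this exceeds $1$, return $A=0$. Otherwise take $k=\lceil\bar k/2\rceil$, $s=\bar k+1-k$ and $m=ks/2$. Then $m\ge\bar k^2/8\ge1$ and $k'\ge\bar k/4$, so (1) holds. $\square$

Applied to the normalized differences of $N$ points, Theorem 3 gives Jain's dimension $O(\varepsilon^{-2}\log(2+\varepsilon^2N))$ deterministically.

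**Step 3:** We now drop (1) and assume only that, for some $m\ge1$,
$$\Pr[h(G)\le\varepsilon]\ge e^{-m}.\tag{3}$$
The algorithm never evaluates this probability.

**Step 3A:** Draw $G$, and look for the sampler of small bias that is closest to $G$ in mean square:
$$\min\big\{\|M-G\|_F^2+\operatorname{tr}\Sigma\ :\ \Sigma\succeq0,\ h(M,\Sigma)\le\varepsilon\big\}.\tag{4}$$
In the variables $M$ and $Q=M^\top M+\Sigma$ this is a semidefinite program. The objective is $\operatorname{tr}Q-2\langle G,M\rangle+\|G\|_F^2$, and the constraints are $Q\succeq M^\top M$ and $\|Q-I\|_X\le\varepsilon$.

**Lemma 4.** *Under (3), the value of (4) is at most $12m/k$ with probability at least $1-e^{-2}$.*

*Proof.* Let $\mathcal A=\{A\in\mathbb R^{k\times d}:h(A)\le\varepsilon\}$. Every $(A,0)$ with $A\in\mathcal A$ is feasible, so the value is at most $\operatorname{dist}(G,\mathcal A)^2$. Applying (F1) to $\sqrt k\,G$ gives $\Pr[k\operatorname{dist}(G,\mathcal A)^2\ge12m]\le e^{m-3m}$. $\square$

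**Step 3B:** The covariance now has small trace, but its rank may be large. Discarding its small eigenvalues, or sampling from it, can cost much more than $\varepsilon$. We need many directions in which it can move cheaply, within a subspace that we do not get to choose. The next lemma is the key point: hypothesis (3) provides such directions in *every* large enough subspace.

**Lemma 5.** *There is a universal $C_1\ge2^{18}$ with the following property. Assume (3), let $r\ge C_1(\sqrt m+m/k)$, and let $B\in\mathbb R^{r\times d}$ satisfy $\|B\|_{\rm op}\le1$. Then there is a subspace $\mathcal V\subseteq\{H\in\mathrm{Sym}_r:\operatorname{tr}(B^\top HB)=0\}$ of dimension at least $r^2/8$ such that*
$$\mathcal K=\big\{H\in\mathcal V:\ \|B^\top HB\|_X\le8\varepsilon\sqrt{k+4r},\ \ \|H\|_{\rm op}\le4\sqrt r\big\}$$
*has standard Gaussian measure at least $e^{-r^2/512}$ in $\mathcal V$.*

**Proof Sketch:** The difference of two independent Gaussian Gram matrices has the form $U^\top V+V^\top U$, with $U$ and $V$ independent. The event that it is small is symmetric and convex in each factor separately. So (F2) lets us multiply both factors by $B$. We then fix a $U$ with many large singular values and compare covariances once more. See Appendix A.3. $\square$

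**Step 3C:** The algorithm does not need to know $\mathcal V$. It draws a standard Gaussian $Z\in\mathrm{Sym}_r$ and solves
$$\max\big\{\langle Z,H\rangle:\ H\in\mathcal L,\ \|H\|_{\rm op}\le1\big\},\tag{5}$$
where
$$\mathcal L=\big\{H\in\mathrm{Sym}_r:\ \operatorname{tr}(B^\top HB)=0,\ \ \|B^\top HB\|_X\le2^{10}\varepsilon\sqrt{4+k/r}\big\}.$$
Fix $\delta=2^{-16}$.

**Lemma 6.** *In the setting of Lemma 5, the following holds with probability at least $1-5e^{-r^2/1024}$. For every feasible $H$ whose value is within $\varepsilon$ of the optimum of (5), one of $I+H$ and $I-H$ has at least $\delta r$ eigenvalues in $[0,\varepsilon]$.*

**Proof Sketch:** Because $\mathcal K$ has large measure, $\mathcal L$ is wide in the direction $Z-Y$, simultaneously for all bounded $Y$ of low rank. So the Lagrange multiplier of the constraint $\|H\|_{\rm op}\le1$ cannot be close to a matrix of low rank. Complementary slackness then gives the eigenvalues. See Appendix A.4. $\square$

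**Step 3D:** We apply (5) to the lower half of the spectrum of $\Sigma$. The trace bound makes these eigenvalues small, and the errors form a geometric series.

**Algorithm 2: Projection followed by rank reduction** (input: the data, $k$, $s$, $\varepsilon$).

1. Draw $G$. Find a feasible $(M,\Sigma)$ within $1/k$ of the optimum of (4). Set $T=\operatorname{tr}\Sigma$.
2. If $\operatorname{rank}\Sigma\le s$, return $\operatorname{stack}(M,\Sigma)$.
3. Set $r=\lceil\operatorname{rank}\Sigma/2\rceil$. Write $\Sigma=\Sigma_{\rm hi}+(T/r)B^\top B$, where $B\in\mathbb R^{r\times d}$ and the second term is the spectral part of $\Sigma$ on its $r$ smallest positive eigenvalues.
4. Draw a fresh $Z$. Find a feasible $H$ within $\varepsilon$ of the optimum of (5).
5. Choose $P\in\{I+H,I-H\}$ with at least $\delta r$ eigenvalues in $[0,\varepsilon]$, and fail if there is none. Let $P'$ be $P$ with these eigenvalues set to zero.
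6. Replace $\Sigma$ by $\Sigma_{\rm hi}+(T/r)B^\top P'B$ and go to line 2.

**Theorem 4 (Main theorem).** *There is a universal constant $C$ such that the following holds for every data set. Suppose that $\Pr[h(G)\le\varepsilon]\ge e^{-m}$ with $m\ge1$, and let $s\ge C(\sqrt m+m/k)$ be an integer. Algorithm 2 solves $O(\log 2d)$ semidefinite programs. With probability at least $3/4$ it returns, in time $\mathrm{poly}(n,k,d,\log(2/\varepsilon))$, a matrix $A$ with at most $k+s$ rows and*
$$h(A)\le\Big(1+C\,\frac m{ks}\sqrt{1+\frac ks}\,\Big)\varepsilon.$$
*In particular, the choice $s=\lceil2C\max\{\sqrt m,m/k\}\rceil$ gives:*

1. *$k+O(\sqrt m)$ rows and distortion at most $\big(1+(m/k^2)^{1/4}\big)\varepsilon$, if $m\le k^2$;*
2. *$O(m/k)$ rows and distortion at most $2\varepsilon$, if $m\ge k^2$.*

*Proof.* Take $C\ge2C_1$ large. By Lemma 4 and Markov's inequality, with probability at least $1-e^{-2}-0.01$ we have $T\le13m/k$ and $\|G\|_F^2\le100d$. Condition on such a $G$.

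*One round.* Consider a round that starts with $\operatorname{rank}\Sigma=R>s$ and $\operatorname{tr}\Sigma\le T$. At least $R-r+1\ge r$ eigenvalues of $\Sigma$ are at least as large as its $r$-th smallest positive eigenvalue. That eigenvalue is therefore at most $T/r$, which gives $\|B\|_{\rm op}\le1$. Also $r\ge R/2>s/2$, and $B$ is determined before $Z$ is drawn. By Lemma 6, the round fails with conditional probability at most $5e^{-R^2/4096}$.

Suppose that it succeeds. Since $0\preceq P'\preceq P$ and $\operatorname{tr}(B^\top HB)=0$, the new covariance is positive semidefinite and has trace at most $T$. Its rank is at most $R-\delta r\le(1-\delta/2)R$. Since $\|P-P'\|_{\rm op}\le\varepsilon$, the round changes $h(M,\Sigma)$ by at most
$$\frac Tr\Big(2^{10}\sqrt{4+k/r}+1\Big)\varepsilon.\tag{6}$$

*All rounds.* The rank decreases geometrically, so there are $O(\log 2d)$ rounds. Each value of $R$ occurs at most once. The probability that some round fails is thus at most $\sum_{R>s}5e^{-R^2/4096}\le0.1$, and $e^{-2}+0.11<1/4$.

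The round that comes $i$ rounds before the last has $r\ge(s/2)(1-\delta/2)^{-i}$. Summing (6) gives $O\big((T/s)\sqrt{1+k/s}\big)\varepsilon$. Since $h(M,\Sigma)\le\varepsilon$ after line 1 and $T\le13m/k$, the bound on $h(A)$ follows.

*Running time.* In the variables $(M,Q)$, the feasible set of (4) contains the ball of radius $\varepsilon/2$ around $(0,I)$. Comparing objective values with that point shows that the minimizers have norm $O(d)$. The feasible set of (5) contains a ball of radius $\varepsilon$ in its hyperplane and lies in a ball of radius $\sqrt r$. Both sets have polynomial-time separation oracles. The ellipsoid method [GLS88] therefore finds feasible points of the required accuracy in the stated time.

*The two cases.* If $\rho=\sqrt m/k\le1$, then $m/(ks)\le\rho/(2C)$ and $1+k/s\le2/\rho$, so the relative excess is at most $\sqrt\rho$. If $m\ge k^2$, then $m/(ks)\le1/(2C)$ and $k\le s$. $\square$

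To compare with repeated sampling, suppose that the best of $L\ge2$ independent Gaussian projections has distortion at most $\varepsilon$ with probability at least $1/2$. Then (3) holds with $m=\ln(2L)$. For $L=e^{o(k^2)}$, Theorem 4 loses only a factor $1+o(1)$ in both dimension and distortion.

The distortion of the output can be checked, so repetition amplifies the success probability. Since (3) is monotone in $\varepsilon$, an unknown $\varepsilon$ can be handled by a grid search.

## 5 An Example

**Step 4:** Consider data in $N$ nonempty clusters. Each point has the form $x=\sqrt{1-\rho^2}\,e_i+\rho z$, where $i\le N$, $0<\rho\le1/2$, and $z$ is a unit vector orthogonal to $e_1,\dots,e_N$. Assume $2\le n\le e^k$. We have
$$\|Gx\|_2^2-1=(1-\rho^2)(\|Ge_i\|_2^2-1)+2\rho\sqrt{1-\rho^2}\,\langle Ge_i,Gz\rangle+\rho^2(\|Gz\|_2^2-1).$$

The density of $\chi_k^2/k$ is at least $c\sqrt k$ on $[1,1+k^{-1/2}]$. So with probability at least $(c\rho)^N$, the first $N$ columns of $G$ all have squared norm within $\rho/\sqrt k$ of $1$. The vectors $Gz$ are independent of these columns. By a union bound, with conditional probability at least $1/2$ the last two terms are $O(\rho\sqrt{\log n/k})$ for all data points. Hence (3) holds with
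$$\varepsilon=O\big(\rho\sqrt{\log n/k}\big),\qquad m=O\big(N\log(1/\rho)\big).$$

Take $N=\lceil k^{3/2}\rceil$, $n=k^3$ and $\rho=k^{-a}$ for a fixed $a>0$. The bounds of [TCT24], [Jai26] and [Gor88] are all of order $\sqrt{\log k/k}$. Algorithm 2 is not told about the clusters, and with $k+o(k)$ rows it achieves $O(k^{-a}\sqrt{\log k/k})$.

## 6 Conclusion

Optimization over samplers can do much more than reproduce one random draw. Deterministically, it attains the optimal worst-case distortion. With random objectives, it matches the best of $e^{o(k^2)}$ draws on each data set, and the exponent $2$ is the limit for efficient algorithms unless $\mathsf{NP}\subseteq\mathsf{BPP}$. We do not know whether Theorem 4 can be derandomized. We have not optimized the constants or the running times.

# Appendix

## A Proofs of Section 4

### A.1 Proof of Theorem 1

It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be colored by $\pm1$ with no monochromatic edge [Lov73].

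**Dataset construction.** Take one coordinate for each vertex and two private coordinates for each edge, $N$ coordinates in all. By adding isolated vertices, we may assume that $N$ is large in terms of $\gamma$. Let $X_0\subset\mathbb R^N$ consist of the coordinate vectors and, for each edge $\{i,j,l\}$ with private coordinates $p,q$, the unit vector
$$\tfrac1{11}\,(6e_i+6e_j+6e_l+3e_p+2e_q).$$

Let $k=N^{\lceil2/\gamma\rceil}$, $d=kN$ and $\varepsilon=1/(200d)$. Split the coordinates of $\mathbb R^d$ into $k$ blocks and put a copy of $X_0$ in each. Add the vectors $(3e+4e')/5$ for all coordinate vectors $e,e'$ in different blocks.

**Case 1: a coloring exists.** Extend it to $a\in\{\pm1\}^N$ by setting $a_p=a_q=a_i+a_j+a_l$. Then $\langle a,x\rangle^2=1$ on $X_0$, so $A_0=I_k\otimes a^\top$ has distortion zero.

Consider the matrices $A$ whose entries are within $\varepsilon/(3\sqrt{kd})$ of those of $A_0$. They satisfy $\|A-A_0\|_F\le\varepsilon/3$, hence $h(A)\le\varepsilon$ and $\|A\|_F\le2\sqrt d$. On this cube the density of $G$ is at least $(k/2\pi)^{kd/2}e^{-2kd}$. Since $N\le k^{\gamma/2}$,
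$$\Pr[h(G)\le\varepsilon]\ge\big(c\varepsilon/\sqrt d\big)^{kd}=\exp\big(-O(k^2N\log(kN))\big)\ge\exp(-k^{2+\gamma}).$$

**Case 2: no coloring exists.** Then every $a\in\mathbb R^N$ satisfies $|\langle a,x\rangle^2-1|>1/20$ for some $x\in X_0$. Indeed, if no coordinate vector has this property, then all $|a_i|$ lie in $[0.97,1.03]$. The signs of $a$ make some edge monochromatic, and the vector $x$ of that edge has
$$|\langle a,x\rangle|\ge(18\cdot0.97-5\cdot1.03)/11>1.1.$$

Suppose that $h(A)\le2\varepsilon\le1/100$. A diagonal block of $A^\top A$ can be written as $aa^\top+S$ with $0\preceq S\preceq\lambda_2I$, where $\lambda_2$ is its second largest eigenvalue. By the previous paragraph, $\lambda_2\ge1/20-1/100=1/25$. So the block diagonal part of $A^\top A$ has at least $2k$ eigenvalues that are at least $1/25$.

The vectors $(3e+4e')/5$ give $\frac{24}{25}|\langle Ae,Ae'\rangle|\le4\varepsilon$. The rest of $A^\top A$ therefore has operator norm at most $25\varepsilon d/6=1/48$. By Weyl's inequality, $\operatorname{rank}A\ge2k$.

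An algorithm as in the theorem thus decides colorability: run it for its time bound and check its output. $\square$

### A.2 Proof of Lemma 2

Along the curve we have
$$b_j(t)=b_j+2t\langle Mx_j,Dx_j\rangle,\qquad v_j(t)=v_j-t^2\|Dx_j\|_2^2.\tag{7}$$
With dots denoting derivatives at $t=0$,
$$\dot u_j=2\lambda u_j\tanh(\lambda b_j)\langle Mx_j,Dx_j\rangle,\qquad
\ddot u_j=4\lambda^2u_j\Big(\langle Mx_j,Dx_j\rangle^2-\frac{\omega'(v_j)}{k'}\|Dx_j\|_2^2\Big).$$

Let $J=\{j:u_j>1\}$, so that $|J|\le m$. Impose the linear conditions
$$\langle Mx_j,Dx_j\rangle=0\qquad(j\in J).\tag{8}$$
Note that $\omega'(v_j)=1+\varepsilon-v_j>0$. For $j\in J$ we then have $\dot u_j=0$, $\ddot u_j\le0$ and $\theta'(u_j)\ge1$. For $j\notin J$ we have $\theta'(u_j)=1$ and $\theta''(u_j)=0$. In both cases $\theta''(u_j)\dot u_j^2+\theta'(u_j)\ddot u_j\le\ddot u_j$. Hence
$$\varphi_D''(0)\le4\lambda^2\Big(\alpha(D)-\frac{\beta(D)}{k'}\Big)-\frac md\|D\|_F^2,$$
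where
$$\alpha(D)=\sum_ju_j\langle Mx_j,Dx_j\rangle^2,\qquad\beta(D)=\sum_ju_j\,\omega'(v_j)\|Dx_j\|_2^2.$$
By homogeneity, it suffices to find $D\ne0$ with rows in $F$ that satisfies (8) and $\alpha(D)\le\beta(D)/k'$.

Identify $F$ with $\mathbb R^q$, let $y_j$ be the projection of $x_j$ onto $F$, and put $W=\sum_ju_j\omega'(v_j)y_jy_j^\top$. If $W$ is singular, some nonzero $z\in F$ is orthogonal to every $x_j$, and $D=e_1z^\top$ works.

Otherwise write $D=EW^{-1/2}$ with $E\in\mathbb R^{k\times q}$, so that $\beta(D)=\|E\|_F^2$. Lemma 1 gives $\|Mx_j\|_2^2=1+b_j-v_j\le\omega'(v_j)$. As a quadratic form in $E$, $\alpha$ is positive semidefinite, and its trace is
$$\sum_ju_j\|Mx_j\|_2^2\;y_j^\top W^{-1}y_j\le\operatorname{tr}(W^{-1}W)=q.$$
The conditions (8) define a subspace of dimension at least $kq-m\ge k'q>0$, because $q\ge s$. The restriction of $\alpha$ to this subspace has trace at most $q$. So the subspace contains an $E$ with $\|E\|_F=1$ and $\alpha\le1/k'$. $\square$

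### A.3 Proof of Lemma 5

Let $\ell=\lceil4r/k\rceil$ and $N=\ell k$, so that $4r\le N\le k+4r$. Put $p=e^{-2\ell m}$. We have $r\ge C_1$ and
$$2\ell m\le2m+8rm/k\le\big(2/C_1^2+8/C_1\big)r^2.$$
For $C_1$ large, it follows that
$$p\ge4e^{-r^2/512}.\tag{9}$$

**Decoupling.** Let $\Gamma,\Gamma'$ be independent standard Gaussian $N\times d$ matrices. Together they consist of $2\ell$ independent copies of $\sqrt k\,G$. By (3) and the triangle inequality, with probability at least $p$ both $\|\Gamma^\top\Gamma-NI\|_X$ and $\|\Gamma'^\top\Gamma'-NI\|_X$ are at most $N\varepsilon$.

The matrices $U_0=(\Gamma+\Gamma')/\sqrt2$ and $V_0=(\Gamma-\Gamma')/\sqrt2$ are independent and standard Gaussian, and $U_0^\top V_0+V_0^\top U_0=\Gamma^\top\Gamma-\Gamma'^\top\Gamma'$. Therefore
$$\Pr\big[\|U_0^\top V_0+V_0^\top U_0\|_X\le2N\varepsilon\big]\ge p.$$

**Inserting $B$.** Let $U,V$ be further independent standard Gaussian $N\times r$ matrices. The rows of $VB$ are independent, with covariance $B^\top B\preceq I$. For fixed $U_0$, the event above is a closed symmetric convex condition on $V_0$. By (F2), replacing $V_0$ by $VB$ does not decrease its probability. Now fix $V$ and replace $U_0$ by $UB$ in the same way. This gives
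$$\Pr\big[\|B^\top(U^\top V+V^\top U)B\|_X\le2N\varepsilon\big]\ge p.\tag{10}$$

**Fixing $U$.** Call $U$ *bad* if more than $r/2$ of its singular values are below $\sqrt N/8$. By (F4) and $N\ge4r$, the set $\mathcal U=\{U:\sigma_{\min}(U)\ge\sqrt N/4\}$ has probability at least $1-e^{-N/32}\ge1/2$.

The ordered vector of singular values is 1-Lipschitz with respect to the Frobenius norm (Mirsky's inequality). So a bad $U$ satisfies
$$\operatorname{dist}(U,\mathcal U)^2\ge\frac r2\cdot\frac N{64}\ge\frac{r^2}{32}.$$
By (F1) and (9), $\Pr[U\text{ is bad}]\le2e^{-r^2/128}\le p/2$. We can therefore fix a $U$ that is not bad and for which the event in (10) has probability at least $p/2$ over $V$.

**Comparing covariances.** There is an orthogonal projection $\Pi$ of rank at least $r/2$ with $U^\top U\succeq(N/64)\Pi$. Define
$$\mathcal V=\{H\in\mathrm{Sym}_r:\ H=\Pi H\Pi,\ \operatorname{tr}(B^\top HB)=0\}.$$
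Its dimension is at least $r^2/8+r/4-1\ge r^2/8$. Let $Z$ be standard Gaussian in $\mathrm{Sym}_r$, and let $Z_{\mathcal V}$ be its orthogonal projection onto $\mathcal V$. For every $Y\in\mathrm{Sym}_r$,
$$\operatorname{Var}\langle Y,U^\top V+V^\top U\rangle=4\|UY\|_F^2\ge\frac N{16}\|\Pi Y\Pi\|_F^2\ge\frac N{16}\operatorname{Var}\langle Y,Z_{\mathcal V}\rangle.$$
So (F2) lets us replace $U^\top V+V^\top U$ by $(\sqrt N/4)Z_{\mathcal V}$, and
$$\Pr\big[\|B^\top Z_{\mathcal V}B\|_X\le8\varepsilon\sqrt N\big]\ge p/2.$$

Finally, $Z$ is distributed as the symmetric part of a standard Gaussian $r\times r$ matrix, so $\mathbb E\|Z\|_{\rm op}\le2\sqrt r$ by (F4). Markov's inequality and (F2) give $\Pr[\|Z_{\mathcal V}\|_{\rm op}\le4\sqrt r]\ge1/2$. By (F3) and (9),
$$\Pr[Z_{\mathcal V}\in\mathcal K]\ge p/4\ge e^{-r^2/512}.\qquad\square$$

### A.4 Proof of Lemma 6

Take $\mathcal V$ and $\mathcal K$ from Lemma 5. They do not depend on $Z$. For any $r\times r$ matrix $Y$, let $w(Y)=\max_{H\in\mathcal K}\langle Y,H\rangle$. This is a seminorm that depends only on the symmetric part of $Y$. The definitions of $\mathcal K$ and $\mathcal L$ give
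$$w(Y)\le4\sqrt r\,\|Y\|_*,\qquad\frac{128}{\sqrt r}\,\mathcal K\subseteq\mathcal L.\tag{11}$$

**One shift.** By the chi-square bound, $\|Z_{\mathcal V}\|_F\ge r/4$ except with probability $2e^{-r^2/256}$. By (F1), $\operatorname{dist}(Z_{\mathcal V},\mathcal K)\le r/8$ except with probability $e^{r^2/512-r^2/256}$. When both hold, the point of $\mathcal K$ nearest to $Z_{\mathcal V}$ shows that
$$w(Z)\ge\|Z_{\mathcal V}\|_F\big(\|Z_{\mathcal V}\|_F-r/8\big)\ge r^2/32.$$
The sublevel sets of $w$ are symmetric and convex. By (F2), for every fixed $Y$,
$$\Pr\big[w(Z-Y)\le3r^2/128\big]\le3e^{-r^2/512}.\tag{12}$$

**All shifts of low rank.** Let $q=\lfloor2\delta r\rfloor$. A matrix $Y$ with $\operatorname{rank}Y\le q$ and $\|Y\|_*\le r^{3/2}$ factors as $Y_1Y_2^\top$, where $Y_1,Y_2$ lie in the Frobenius ball of radius $r^{3/4}$ in $\mathbb R^{r\times q}$. This ball contains a $2^{-10}r^{3/4}$-net with at most $(1+2^{11})^{rq}\le e^{8rq}$ points.

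Moving both factors to the net changes $Y$ by at most $2^{-9}r^{3/2}$ in nuclear norm. By (11), it changes $w(Z-Y)$ by at most $r^2/128$. There are at most $e^{16rq}\le e^{r^2/2048}$ pairs of net points. A union bound in (12) shows that, except with probability $3e^{-r^2/1024}$,
$$w(Z-Y)>r^2/64\qquad\text{whenever }\operatorname{rank}Y\le q\text{ and }\|Y\|_*\le r^{3/2}.\tag{13}$$
The chi-square bound also gives $\|Z\|_F\le r$ except with probability $2e^{-r^2/64}$. Assume both events from now on.

**The multiplier.** Let $\mathrm{OPT}$ be the value of (5), so that $\mathrm{OPT}\le\|Z\|_*\le r^{3/2}$. The origin lies in the relative interiors of both $\mathcal L$ and the operator norm ball. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained [Roc70, Corollary 16.4.1]. That is, some $Y\in\mathrm{Sym}_r$ satisfies
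$$\mathrm{OPT}=\|Y\|_*+\sup_{H\in\mathcal L}\langle Z-Y,H\rangle.\tag{14}$$
Both terms are nonnegative. Hence $\|Y\|_*\le r^{3/2}$ and, by (11), $w(Z-Y)\le r^2/128$.

Let $Y=\sum_i\mu_iz_iz_i^\top$ be a spectral decomposition, and let $Y'$ keep only the terms with $|\mu_i|\ge1$. Then $\|Y'\|_*\le r^{3/2}$ and $\|Y-Y'\|_*\le r$. Since $r\ge2^{18}$,
$$w(Z-Y')\le r^2/128+4r^{3/2}\le r^2/64.$$
By (13), $\operatorname{rank}Y'\ge q+1>2\delta r$. So there is a sign $\sigma$ such that $\sigma\mu_i\ge1$ for more than $\delta r$ indices $i$.

**Complementary slackness.** Let $H$ be feasible with $\langle Z,H\rangle\ge\mathrm{OPT}-\varepsilon$. By (14),
$$\sum_i|\mu_i|\big(1-\operatorname{sign}(\mu_i)\,z_i^\top Hz_i\big)=\|Y\|_*-\langle Y,H\rangle\le\varepsilon.$$
Every term is nonnegative. Thus the compression of $I-\sigma H\succeq0$ to the span of $\{z_i:\sigma\mu_i\ge1\}$ has trace at most $\varepsilon$. By the Courant–Fischer theorem, $I-\sigma H$ has at least $\delta r$ eigenvalues in $[0,\varepsilon]$. $\square$

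## B Proving Smoothness

*Proof of Lemma 3.* Write $u_j(t)=e^{p_+(t)}+e^{p_-(t)}$, where
$$p_\pm(t)=\ln2-\lambda\varepsilon\pm\lambda b_j(t)+\frac{2\lambda^2}{k'}\,\omega(v_j(t)).$$
We have $\lambda\le k$, $2\lambda^2/k'\le k$, $\|Mx_j\|_2^2\le2$, $\|Dx_j\|_2\le1$ and $v_j\in[0,1]$. By (7), $p_\pm$ is therefore a polynomial of degree at most four whose nonconstant coefficients are $O(k)$.

For $|t|\le1/k$, it follows that $p_\pm(t)-p_\pm(0)=O(1)$ and that the first three derivatives of $p_\pm$ are $O(k)$. Since $u_j(0)\le3/2$ by Lemma 1, we get $u_j^{(i)}(t)=O(k^i)$ for $0\le i\le3$.

The function $\theta$ is $C^3$, and its first three derivatives are $O(m)$ on this bounded range of values. Hence
$$(\theta\circ u_j)'''=\theta'''(u_j)\,(u_j')^3+3\theta''(u_j)\,u_j'u_j''+\theta'(u_j)\,u_j'''=O(mk^3).$$
The trace term of (2) is quadratic in $t$. Summing over the $n$ data points proves the lemma. $\square$
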